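# Atomic Norm Recovery of Sawtooth Waves: No Rayleigh Limit, and a Birthday Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic norms recover signed superpositions of sinusoids only when the frequencies are well separated. The same formulation has been applied in experiments to sawtooth waves. This paper shows that sawtooth waves obey different laws. Up to logarithmic factors, $m=k(k+1/\Delta)$ random samples give the exact amplitudes of $k$ waves that are $\Delta$ Rayleigh lengths apart, and locate their frequencies to within $1/m$. This holds for arbitrary signs and arbitrarily small $\Delta$. The sample count is optimal for the formulation when $\Delta\le 1/k$. Noise amplification grows like $\Delta^{-1/2}$, compared with $\Delta^{-(2k-1)}$ for sinusoids. For nonresonant frequencies and random signs, nearly $k$ samples suffice. Recovery to the full precision of the data has a second, quadratic threshold. For random frequencies and signs, its probability tends to $e^{-4\kappa/3}$ when $k^2/m\to\kappa$.

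## I. Introduction

Atomic norms provide a convex formulation for any signal that is built from a few members of a known family. Whether the formulation returns those members depends on the family. Rao, Shah, and Wright [1] introduced the algorithm CoGEnT for such problems. One of their applications uses the sawtooth atoms

$$\phi(t;\alpha_1,\alpha_2)=t/\alpha_1-\lfloor t/\alpha_1\rfloor-\alpha_2 .$$

They report one successful recovery from a limited number of samples, and present it as an extension of the sinusoidal case.

We ask what this formulation recovers, and from how many samples. The answer differs from the sinusoidal one in two respects.

- **Resolution.** There is no Rayleigh limit. Closer frequencies require more samples, but not a longer observation window.
- **Uniqueness.** The amplitudes can be recovered exactly with far fewer samples than are needed to determine the frequencies as precisely as the data allow. The second task is governed by a birthday problem.

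### A. Preliminaries and Notation

Let $\psi(y)=y-\lfloor y\rfloor-\frac12$, and write $f=1/\alpha_1$ for frequency. Frequencies lie in a band $\mathcal B=[F,BF]$, where $B>1$ is fixed and $F\ge4$. The sampling times $t_1,\dots,t_m$ are independent and uniform on $(0,1)$, so the Rayleigh length is 1. The signal is

$$x_i=b+\sum_{j=1}^k c_j\psi(f_jt_i),\qquad c_j\ne0,\quad f_j\in\mathcal B,$$

where $b$ collects the offsets. Put $s_j=\operatorname{sgn}c_j$. As in [1], we set $\tau=\sum_j|c_j|$.

A *candidate* is a finite representation

$$\hat x_i=\hat b+\sum_l\hat c_l\psi(\hat f_lt_i),\qquad \hat f_l\in\mathcal B,\quad \hat c_l\neq 0,\quad\sum_l|\hat c_l|\le\tau .$$

Every iterate of CoGEnT is a candidate. A *solution* is a candidate with $\hat x=x$, that is, a minimizer of the noiseless constrained least-squares problem.

We write $L=\log(mF)$. "With high probability" (w.h.p.) means with probability at least $1-1/(mF)$. The constants $C,c>0$ depend only on $B$ and may change between occurrences.

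### B. Past Work: Recovery off the Grid

For sinusoids, exact recovery holds when the separation exceeds a constant multiple of the Rayleigh length, from complete data [2] or from random samples [3]. Atomic norm minimization fails for nearby components of opposite sign [4]. Other methods can resolve such components from noiseless data [5]. However, for a cluster of $k$ frequencies, every method has worst-case amplitude error of order at least $\Delta^{-(2k-1)}$ times a small noise level [6].

Poon, Keriven, and Peyré [7] extend the random sampling theory to general atoms. They require separation and twice differentiable atoms. Separation can be avoided for certain smooth atoms with positive amplitudes [8]. It can also be avoided by orthogonal matching pursuit with complete data, when the kernel is completely monotone [9].

Sampled sawtooth atoms are discontinuous in $f$, and they are strongly correlated at distant, rationally related frequencies. None of these results applies to them. The lack of a theory for dictionaries that include discontinuous waveforms was noted recently in [10].

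### C. Past Work: Sawtooth Sums and Certificates

Graham and O'Bryant [11] show that the infinite sequence $\sum_j\lfloor n\alpha_j+\gamma_j\rfloor$ determines its parameters up to trivial symmetries, under an irrationality hypothesis. They mention estimation from finitely many values as a possible motivation. We know of no earlier finite-sample guarantee for the atomic norm formulation.

Möbius inversion of sawtooth dilates is classical [12]. We also use the golfing scheme of Gross [13], the random-sign argument of [3], and a comparison of certificates similar to that in [7]. Our lower bound uses the quotient property studied in [14].

### D. Outline of the Paper

Section II describes the geometry of the sampled atoms and defines recovery. Section III states the results. The proofs are in the appendix.

## II. Crossings, Cells, and Collisions

A time $t$ *crosses at* $f$ if $ft$ is an integer. The crossings of the $m$ samples cut the frequency axis into *cells*, whose typical width is of order $1/m$. Almost surely, no two samples share a crossing and no $f_j$ is a crossing.

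Within a cell, the atom $(\psi(ft_i))_i$ moves in the fixed direction $(t_i)_i$. The frequencies can therefore slide within their cells without changing the data, provided $\sum_jc_jf_j$ is preserved. For $k\ge2$, exact frequency recovery is impossible by any method. We use the following two notions instead.

The signal is *recovered at radius $r$* if every solution has these properties:

- each $\hat f_l$ lies within $r$ of some $f_j$;
- the coefficients attached to $f_j$ in this way have sign $s_j$ and sum exactly to $c_j$.

*Cell recovery* is the same statement with "within $r$ of" replaced by "in the cell of."

There is a simple obstruction to cell recovery. Let $i^+(f)$ and $i^-(f)$ index the samples whose crossings bound the cell of $f$ on the right and on the left. A *collision* is a pair $j\ne l$ with

$$i^{s_j}(f_j)=i^{-s_l}(f_l).\tag{1}$$

Suppose that (1) holds with common value $i$, and that the two cells are distinct, nonadjacent, and interior to $\mathcal B$. Move a small amplitude $s_j\delta$ from $f_j$ just across its boundary with index $i$. Do the same with an amplitude $s_l\delta$ from $f_l$.

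The floor terms change only in coordinate $i$, by $+\delta$ and $-\delta$, so these changes cancel. The linear term changes by $O(\delta)$, which we undo by sliding the rest of atom $j$ within its cell. The result is another solution, so cell recovery fails.

## III. Recovery Results

Define the separation by

$$\Delta=\min\Big\{1,\ \min_{j\ne l}\ \min_{n\in\{1,2,\dots\}}|f_l-nf_j|\Big\}.$$

For $B<2$ and large $F$, this is the usual minimum separation, capped at 1. In wider bands it also excludes one frequency being a multiple of another.

**Theorem III.1.** *Fix any frequencies with $\Delta>0$ and any amplitudes. Suppose that*

$$F\ge Ck\log F,\qquad m\ge Ck\,(k+1/\Delta)\,L^4 .$$

*Then w.h.p. the following hold.*

*(i) The signal is recovered at radius $CL^2/m$.*

*(ii) For any candidate, let $\tilde c_j$ be the sum of its coefficients with $|\hat f_l-f_j|<\Delta/2$, and let $W$ be the absolute sum of its remaining coefficients. Then*

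$$W+\max_j|\tilde c_j-c_j|\le CL^2\sqrt{k(k+1/\Delta)}\ \frac{\|\hat x-x\|_2}{\sqrt m}.$$

All $k$ frequencies may lie within one Rayleigh length, with alternating signs. Also, $m$ may be much smaller than $F$, in which case most periods contain no sample.

Part (ii) covers unfinished iterates and noisy data. If the observations are $x+w$, a candidate that fits them at least as well as $x$ has $\|\hat x-x\|_2\le2\|w\|_2$. The power $\Delta^{-1/2}$ cannot be improved. Indeed, by (2) below, $\psi(ft)-\psi((f+\Delta)t)$ has root mean square $O(\sqrt\Delta)$.

The term $k/\Delta$ in the sample count is also necessary.

**Theorem III.2.** *Suppose that the frequencies form $k/2$ pairs, each at distance at most $\Delta\le1$. There are amplitudes $c_j=\pm1$ with the following property. If $m\le ck/\Delta$ and $F\ge Cm^2$, then with probability at least $0.9$ some solution has $\sum_l|\hat c_l|\le\tau/2$. In particular, the amplitudes are not recovered.*

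The term $k^2$ can be removed for generic signals. Put $K=m^{12}$ and $M=3K^2$. Call the frequencies *nonresonant* if every nontrivial integer combination of at most three of them, with coefficients in $[-M,M]$, has absolute value at least $M$. Independent uniform frequencies in $\mathcal B$ violate this condition with probability at most $Ck^3M^4/F$, by a union bound.

**Theorem III.3.** *Suppose that the frequencies are nonresonant and the signs are independent and uniform. If $m\ge CkL^6$, then w.h.p. the signal is recovered at radius $CL^2/m$.*

Shrinking this radius to a single cell gains only a logarithmic factor in precision. It squares the number of samples required.

**Theorem III.4.** *Let $m\to\infty$ with $F\ge m^{100}$, $\log F=m^{o(1)}$, and $k^2/m\to\kappa\in[0,\infty]$. Let the frequencies be independent and uniform in $\mathcal B$.*

*(i) For independent uniform signs,*

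$$\mathbb P(\text{cell recovery})\to e^{-4\kappa/3}.$$

*(ii) For any deterministic signs, the upper limit of this probability is at most $e^{-4\kappa/3}$. The probability tends to 1 if $k^2L^4/m\to0$.*

The constant has a simple explanation. Sample $i$ has crossings at density $t_i$, so it supplies a given cell boundary with probability about $2t_i/m$. The expected number of collisions is then about $k^2\sum_i(2t_i/m)^2\approx4k^2/(3m)$. The proof of (i) shows that collisions are asymptotically the only obstruction.

## IV. Conclusion

The sawtooth formulation of [1] stably resolves signed components far below the Rayleigh length. For $\Delta\le1/k$ and sufficiently large $F$, its worst-case sample complexity is $k/\Delta$ up to logarithms. For random signals, exact amplitudes need nearly $k$ samples, while exact cells need order $k^2$.

We have not optimized the logarithms or the exponent 100. We do not know whether Theorem III.1(i) holds for arbitrary frequencies without the term $k^2$.

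## Appendix: Proofs of Recovery

### A. Common Tools

Integrals in $t$ are over $(0,1)$. For $f\ge2$ and $0<\xi\le1$, let $S$ be the set of times that cross in $(f,f+\xi]$. Then

$$\psi(ft)-\psi((f+\xi)t)=1_S(t)-\xi t,\qquad c\xi\le|S|\le C\xi .\tag{2}$$

The bounds follow by summing the lengths of the intervals $[n/(f+\xi),n/f)\cap(0,1)$.

By Chernoff bounds on a grid, the following event $\mathcal E$ holds w.h.p. Every interval of length $\xi\le1$ in $[F-1,BF+1]$ contains at most $C(m\xi+L)$ crossings, and it contains at least one if $\xi\ge CL/m$.

We use Bernstein's inequality in the following form [15, Thm. 1.6]. Let $X$ be a random matrix with both dimensions at most $m$. Suppose that $\|X\|\le A$ and $\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\le v$. Then the average of $m'$ independent copies differs from $\mathbb EX$ by at most

$$C\big(\sqrt{vL/m'}+AL/m'\big),\tag{3}$$

except with probability $e^{-10L}$. We take all concentration bounds at this level. Our union bounds involve at most $C(mF)^4$ events.

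Call $\lambda\in\mathbb R^m$ *balanced* if $\sum_i\lambda_i=\sum_i\lambda_it_i=0$. In that case

$$Q(f)=\sum_i\lambda_i\psi(ft_i)$$

is constant on cells and jumps by $-\lambda_i$ at each crossing of $t_i$. Every candidate satisfies $\langle\lambda,\hat x\rangle=\sum_l\hat c_lQ(\hat f_l)$. If $|Q|\le1$ on $\mathcal B$ and $Q(f_j)=s_j$ for all $j$, this sum equals $\tau$ for every solution. Every solution then satisfies

$$Q(\hat f_l)=\operatorname{sgn}\hat c_l\quad\text{for all }l.\tag{4}$$

To balance given weights, choose one group of samples in $(0,\frac13]$ and one in $[\frac23,1)$, and add a constant to the weights in each group. If the two sums to be cancelled have size at most $\delta$, solving a $2\times2$ system shows that the total added to each group has size at most $C\delta$. The same procedure applies to vector-valued weights.

### B. Proof of Theorem III.1

The idea is to give each frequency its own samples, taken near jumps of the wave that have prime index.

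**Step 1: Selecting primes.** Let $\eta$ be a small constant. Put

$$d_0=\lceil2B\rceil,\qquad \epsilon=c\min\{\Delta,\ 1/(k\log F)\},\qquad I_j=[f_j-\epsilon,f_j+\epsilon].$$

Ratios of points in $[F-1,BF+1]$ are at most $d_0$. For small $c$ and any positive integer $n$, it follows that

$$nI_j\cap I_l=\emptyset\quad\text{unless }n=1\text{ and }j=l.\tag{5}$$

Let $\mathcal P$ be the set of primes in $(F/4,F/2]$. The hypothesis makes $F$ large, so these primes exceed $d_0$. By the prime number theorem, their number is $N\ge cF/\log F$.

A *prime fraction* is a noninteger rational with denominator in $\mathcal P$. Distinct prime fractions are at least $4/F^2$ apart. An interval of length $C\epsilon/F$ therefore contains at most

$$C(1+\epsilon F)\le\eta N/k\tag{6}$$

of them. The inequality uses $F\ge Ck\log F$ and the choice of $\epsilon$.

Obtain $\mathcal P_j$ from $\mathcal P$ by deleting the denominators of all prime fractions in the intervals

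$$dI_l/I_j=\{df/f':f\in I_l,\ f'\in I_j\},\qquad l\le k,\quad 1\le d\le d_0.$$

By (6), $N_j=|\mathcal P_j|\ge N/2$.

**Step 2: Test functions.** Let $\mu$ be the Möbius function and let $g(y)=\epsilon^{-1}\operatorname{sgn}(y)1_{|y|\le\epsilon}$. Define

$$u_j(t)=\frac1{N_j}\sum_{p\in\mathcal P_j}\sum_{d\le d_0}\mu(d)\,\frac{p}{dt^2}\,g\Big(\frac p{dt}-f_j\Big).$$

This function is supported in $(0,1)$. Put $T_j(f)=(1-|f-f_j|/\epsilon)_+$.

**Lemma A.1.**

*(a) Suppose that $t$ crosses at $f\in I_l\setminus\{f_l\}$. Then $u_j(t)=0$ for $j\ne l$. The value $u_l(t)$ has the sign of $f-f_l$ if $ft\in\mathcal P_l$, and is zero otherwise.*

*(b) We have $\sum_j|u_j(t)|\le CL/\epsilon$, $\|u_j\|_1\le C$, $\int u_j=0$, and $|\int tu_j|\le C\epsilon$.*

*(c) For all $f\in\mathcal B$, we have $|\int u_j(t)\psi(ft)\,\mathrm dt-T_j(f)|\le C\eta/k$.*

*Proof.* (a) Write $f=n/t$. If the term $(j,p,d)$ is nonzero at $t$, then $nd/p\in I_l/I_j$. By the definition of $\mathcal P_j$, this number is an integer. By (5), $j=l$ and $nd=p$. Since $d<p$, we get $d=1$ and $n=p$.

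(b) If two terms $(j,p,d)$ and $(l,p',d')$ are nonzero at $t$, then $p'd/p\in d'I_l/I_j$. This number must be an integer, so $p'=p$. The intervals $I_j$ are disjoint, so at most $d_0$ terms are nonzero. Each is at most $CF/(N\epsilon)$. The other claims follow from the substitution formula

$$\int u_jH=\frac1{N_j}\sum_{p,d}\mu(d)\int g(y)\,H\Big(\frac p{d(f_j+y)}\Big)\,\mathrm dy.$$

(c) Put $D(\theta)=N_j^{-1}\sum_{p,d}\mu(d)\psi(p\theta/d)$. By the same formula, the integral equals

$$\frac1\epsilon\int_0^\epsilon\Big[D\Big(\frac f{f_j+y}\Big)-D\Big(\frac f{f_j-y}\Big)\Big]\mathrm dy .$$

The two arguments lie in $(0,d_0]$ and differ by at most $C\epsilon/F$. Three things contribute to the bracket.

- The slope of $D$ is $O(F)$, which contributes $O(\epsilon)$.
- Each jump at a prime fraction has size at most $d_0/N_j$. By (6), these jumps contribute $O(\eta/k)$.
- The jump at an integer $n\le d_0$ is $-\sum_{d\mid n}\mu(d)$. This is $-1$ for $n=1$ and zero otherwise.

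The jump at 1 contributes 1 exactly when $y>|f-f_j|$, up to a null set of $y$. Its average is $T_j(f)$. ∎

**Step 3: One batch.** Form $\nu_0=\lceil\log_2(16k)\rceil$ disjoint batches of $m'=\lfloor m/\nu_0\rfloor$ samples. The hypothesis gives $m'\ge CkL^2/\epsilon$ with a large constant.

Fix $\beta$ with $\|\beta-s\|_\infty\le\frac12$, and put $w=\sum_j\beta_ju_j$. Set $\lambda_i=w(t_i)/m'$ on one batch and zero elsewhere. Lemma A.1(b) gives

$$\|w\|_\infty\le CL/\epsilon,\qquad\|w\|_1\le Ck,\qquad\|w\|_2^2\le CkL/\epsilon .$$

By (3), $\|\lambda\|_1\le Ck$, and $|\sum_i\lambda_iH(t_i)-\int wH|\le\eta$ for each fixed $H$ with $|H|\le1$. Apply this to $H=1$, to $H=t$, and to $H=\psi(ft)$ for $f$ on a grid of spacing $1/m$. On $\mathcal E$, the function $Q$ changes between grid points by at most $\|\lambda\|_1/m+CL\|\lambda\|_\infty\le\eta$.

A sample crosses in $\bigcup_jI_j$ with probability at most $Ck\epsilon\le0.01$. We can therefore balance $\lambda$ using two groups, each consisting of at least $m'/4$ samples of the batch that do not cross there. This changes $Q$ by $O(\eta)$. For small $\eta$, Lemma A.1(c) now gives

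$$\sup_{\mathcal B}\Big|Q-\sum_j\beta_jT_j\Big|\le\frac14,\qquad\|\lambda\|_2^2\le\frac{CkL}{\epsilon m'} .\tag{7}$$

**Step 4: Exact interpolation.** Fix a target $z=s\pm e_j/4$. Apply Step 3 to batch $\nu$ with coefficients $\beta^\nu$. Let $\lambda^\nu$ be the resulting weights and $v^\nu$ the vector of values of $Q$ at $f_1,\dots,f_k$. We choose

$$\beta^1=2z-s,\qquad\beta^{\nu+1}=s+2(\beta^\nu-v^\nu).$$

Each $\beta^\nu$ depends only on earlier batches, and (7) keeps it within $\frac12$ of $s$. Induction gives

$$z-\sum_{a\le\nu}2^{-a}v^a=2^{-\nu}(s+\beta^\nu-v^\nu).$$

Hence $\lambda=\sum_{\nu\le\nu_0}2^{-\nu}\lambda^\nu$ has a value vector within $1/8$ of $z$ in $\ell_1$. By (7) and Lemma A.1(a), it also has the following properties.

1. It is balanced, and $\|\lambda\|_2\le CL\sqrt{k/(\epsilon m)}$.
2. Within $\mathcal B$, we have $|Q|\le\frac14$ outside $\bigcup_lI_l$, and $s_lQ\ge-\frac14$ on $I_l$.
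3. On $I_l$, the function $s_lQ$ is nonincreasing as $f$ moves away from $f_l$. It drops strictly at each crossing $p/t_i$ with $p\in\mathcal P_l$ and $t_i$ in a batch.

These properties are preserved by convex combinations. Carry out the construction for all $2k$ targets. For every $y\in\mathbb R^k$, one of the resulting value vectors $v$ satisfies

$$\langle y,v-s\rangle\ge\tfrac14\|y\|_\infty-\tfrac18\|y\|_\infty=\tfrac18\|y\|_\infty.$$

Their convex hull therefore contains the $\ell_1$ ball of radius $1/8$ about $s$. Every vector in this ball is interpolated exactly by weights with properties 1–3.

**Step 5: Recovery.** Given a candidate, let $W_j$ be the absolute sum of its coefficients that have frequency in $I_j$ and sign $s_j$. Let $W_0$ be the absolute sum of the rest. The weights that interpolate $s\pm s_je_j/8$ satisfy

$$\langle\lambda,x\rangle=\tau\pm|c_j|/8,\qquad\langle\lambda,\hat x\rangle\le\tau\pm W_j/8-3W_0/4 .$$

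Subtracting and using property 1 gives

$$\tfrac18\big|W_j-|c_j|\big|+\tfrac34W_0\le CL\sqrt{k/(\epsilon m)}\,\|\hat x-x\|_2 .$$

This proves (ii). For a solution, it gives $W_0=0$ and $W_j=|c_j|$.

Finally, take $r=CL^2/m\le\epsilon/2$. The set of $t$ with $p/t\in(f_j,f_j+r]$ for some $p\in\mathcal P_j$ has measure at least $cNr/F\ge cr/L$. So w.h.p. it contains a sample from a batch. The same holds on the left of $f_j$. Apply (4) and property 3 to the weights that interpolate $s$. Every $\hat f_l$ lies within $r$ of some $f_j$, which proves (i). ∎

### C. Proof of Theorem III.2

Offsets are free, so we may take $b=0$. By (2), the difference of the two waves in a pair has squared $L^2$ norm at most $C\Delta$. Averaging over signs shows that some signed sum of these differences has squared norm at most $Ck\Delta$. Use this sum as the signal. With probability at least $0.95$, we have $\|x\|_2^2\le Cmk\Delta$.

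Let $f,f'$ be independent and uniform on $\mathcal B$. Put $a(f)=(\psi(ft_i))_i$ and $\Gamma=\mathbb E_f\,a(f)a(f)^T$. For $H\in L^2(0,1)$ and $n\neq0$, Plancherel's theorem gives

$$\int_{\mathbb R}\Big|\int H(t)e^{2\pi\mathrm inft}\,\mathrm dt\Big|^2\mathrm df=\|H\|_2^2/|n|.$$

Expand $\psi(ft)$ in its Fourier series and use $\sum_n n^{-3/2}<\infty$. For $i\ne i'$, this yields

$$\mathbb E\,\Gamma_{ii'}^2=\mathbb E_{f,f'}\Big(\int\psi(ft)\psi(f't)\,\mathrm dt\Big)^2\le C/F.$$

On the diagonal, $|\Gamma_{ii}-\frac1{12}|\le C\min\{1,1/(Ft_i)\}$, which also has mean square at most $C/F$. Thus $\mathbb E\|\Gamma-I/12\|_{\rm Frob}^2\le Cm^2/F$. With probability at least $0.95$, it follows that $\Gamma\succeq I/24$.

Put $w(f)=a(f)^T\Gamma^{-1}x$. Then $x=\mathbb E_f[w(f)a(f)]$, and

$$\mathbb E_f|w|\le\sqrt{x^T\Gamma^{-1}x}\le C\sqrt{mk\Delta}\le k/2.$$

In finite dimensions, the mean of a bounded random vector lies in the convex hull of its values. So $x$ has a finite representation with absolute coefficient sum at most $k/2=\tau/2$. ∎

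### D. Proof of Theorem III.3

Here the frequencies share samples. We give the certificate a square-root cusp at each $f_j$, which dominates the sampling fluctuations at every scale.

**Lemma A.2.** *Let $g_1,\dots,g_n$, with $n\le3$, be 1-periodic. Let $V_i$ be the sum of $\|g_i\|_\infty$ and the variation of $g_i$ over a period. Suppose that $|\sum_ia_i\theta_i|\ge K$ for every nonzero integer vector $a\in[-K,K]^n$. Then, for $\nu\in\{0,1\}$,*

$$\Big|\int t^\nu\prod_ig_i(\theta_it)\,\mathrm dt-\frac1{\nu+1}\prod_i\int_0^1g_i\Big|\le CK^{-1/2}\prod_iV_i .$$

*Proof.* We have $|\hat g_i(a)|\le V_i/|a|$. The Fejér mean of degree $K$ is bounded by $V_i$ and lies within $CV_iK^{-1/2}$ of $g_i$ in $L^2$. Replace each $g_i$ by this mean and expand the product. The nonconstant terms contribute at most $CK^{-1}(\log K)^3\prod_iV_i$. ∎

In every use below, the error is $O(m^{-5})$. Nonresonance supplies the hypothesis, even if the frequencies involved are each shifted by at most 1.

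**Step 1: Definitions.** Choose a small constant $\eta$, then a large constant $C_1$, and then the constant in the theorem. Put

$$\gamma=0.01,\quad\delta=\frac\eta{\sqrt L},\quad h=\frac{C_1L^2}m,\quad R=\frac{\gamma^2\delta^2}{2h},\quad\rho=\frac{kL}R .$$

The hypothesis gives $L\rho\le\delta^2$. In particular, $kLh$ is small. Let $u$ be the odd 1-periodic function with

$$u(y)=-2\pi\sin2\pi y-\gamma\operatorname{sgn}(y)\,(|y|+h)^{-1/2},\qquad|y|<\tfrac12 .$$

Its supremum and variation are $O(h^{-1/2})$, and $\int_0^1u^2\le CL$. Its second term has $L^1$ norm below $0.03$. Also, $\zeta=\int_0^1u\psi$ lies in $[1,1.02]$.

Let $U(t)=(u(f_jt))_j$ and $\Psi(t)=(\psi(f_jt))_j$. Put $\bar q(f)=\int U(t)\psi(ft)\,\mathrm dt$.

**Step 2: The mean certificate.** Given $f\in\mathcal B$, at most one pair $(f_j,f)$ violates the hypothesis of Lemma A.2. Otherwise, eliminating $f$ from two relations would contradict nonresonance. So, for some $j$,

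$$\bar q(f)=\bar q_j(f)e_j+O(m^{-4}).\tag{8}$$

If $f$ is within $\frac12$ of one of the frequencies, $j$ is the index of that frequency.

Write $\operatorname{sinc}y=\sin(2\pi y)/(2\pi y)$. The sine term of $u$ contributes

$$\sum_{n\ge1}n^{-1}[\operatorname{sinc}(nf-f_j)-\operatorname{sinc}(nf+f_j)]$$

to $\bar q_j(f)$. This equals $n_0^{-1}\operatorname{sinc}(n_0f-f_j)+O(1/F)$, where $n_0\ge1$ minimizes $|nf-f_j|$. Hence $|\bar q_j|\le1.02$, and

$$|\bar q_j(f)|\le0.52\ \text{ if }|f-f_j|>\tfrac12,\qquad\bar q_j(f)\ge-0.02\ \text{ otherwise}.\tag{9}$$

Now let $\xi=|f-f_j|\in[h,\frac12]$, and let $S$ be the set of times that cross between $f_j$ and $f$. On $S$, the value $u(f_jt)$ has the sign of $f-f_j$ and magnitude at least $\gamma/\sqrt{2\xi}$. By (2) and Lemma A.2,

$$a(f):=\bar q_j(f_j)-\bar q_j(f)\ge c\sqrt\xi .\tag{10}$$

**Step 3: Discarding samples.** Set $\chi(t)=1$ if $\min_j\sum_{l\ne j}u(f_lt)^2\le R$, and $\chi(t)=0$ otherwise. Samples with $\chi=0$ are *discarded*. We have

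$$\chi\|U\|^2\le C/h,\qquad1-\chi\le R^{-1}\sum_{l\ne j}u(f_lt)^2\quad\text{for every }j.$$

For uniform $t$, Lemma A.2 gives

$$\|\mathbb EUU^T\|\le CL,\qquad\|\mathbb E\Psi\Psi^T\|\le C,\qquad\big\|\mathbb E\|U\|^2\Psi\Psi^T\big\|\le CkL,$$

because all off-diagonal entries are $O(m^{-4})$. Together with (2), it also gives $\mathbb E\,u(f_lt)^21_S\le CL\xi$ for $l\ne j$.

Let $H$ be any one of

$$1,\qquad t,\qquad\psi(ft),\qquad\frac{\psi(f_jt)-\psi(ft)}{\sqrt\xi}\ \ (h\le\xi\le\tfrac12),\qquad\Psi .$$

In each case, the preceding bounds show that $\|H\|\le Ch^{-1/2}$ pointwise, that $\|\mathbb EHH^T\|\le C$, and that $\|\mathbb E(1-\chi)HH^T\|\le C\rho$. By Cauchy–Schwarz,

$$\|\mathbb E(1-\chi)UH^T\|\le C\sqrt{L\rho}\le C\delta.$$

Inequality (3) applies to $\chi UH^T$ with $A,v\le C/h$. For $H=\Psi$, this uses $\|\Psi\|^2\le k$ and $kL\le1/h$. With $w_i=\chi(t_i)U(t_i)/m$, we obtain

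$$\Big\|\sum_iw_iH(t_i)^T-\mathbb EUH^T\Big\|\le C\delta .\tag{11}$$

Impose (11) for $f$ on a grid of spacing $1/m$. Put $q(f)=\sum_iw_i\psi(ft_i)$. On $\mathcal E$, moving $f$ by at most $1/m$ changes $q$ by at most $CL/(m\sqrt h)$. It changes $\bar q$ by at most $C\sqrt{L/m}$. Both amounts are at most $\delta\sqrt h$. With $G=[q(f_1),\dots,q(f_k)]$, we conclude that

$$\|q(f)-\bar q(f)\|\le C\delta\quad(f\in\mathcal B),\qquad\|G-\zeta I\|\le C\delta,\tag{12}$$

$$\|(q-\bar q)(f)-(q-\bar q)(f_j)\|\le C\delta\sqrt\xi\quad(h\le\xi=|f-f_j|\le\tfrac12).\tag{13}$$

By (11) and Lemma A.2, $\sum_iw_i$ and $\sum_iw_it_i$ are $O(\delta)$. Balance the $w_i$ using two groups, each of at least $m/4$ samples that do not cross within $h$ of any $f_j$. Each weight changes by $O(\delta/m)$.

This preserves (12) and (13). The function $q$ changes by $O(\delta)$, and on $\mathcal E$ the increment in (13) changes by $O(\delta\xi)$. The matrix $G$ changes by $O(\delta)$ because the average of $\Psi$ over either group has squared norm at most $(4/m)\|\sum_i\Psi(t_i)\Psi(t_i)^T\|$, which is at most $C$ by (3). From now on, $w_i$, $q$, and $G$ refer to the balanced weights.

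**Step 4: Random signs.** Put $\lambda_i=\langle s,G^{-1}w_i\rangle$. Then $\lambda$ is balanced, $Q(f)=\langle s,G^{-1}q(f)\rangle$, and $Q(f_j)=s_j$.

The vectors $G^{-1}w_i$ and $G^{-1}q(f)$ take at most $CmF$ values and do not depend on $s$. Apply Hoeffding's inequality to each of them, with each coordinate deleted in turn. W.h.p., every such vector $y$ satisfies

$$|\langle s,y\rangle-s_j\alpha|\le C\sqrt L\,\|y-\alpha e_j\|\quad\text{for all }j\text{ and all }\alpha\in\mathbb R.\tag{14}$$

Recall that $\delta\sqrt L=\eta$. We consider three ranges of $f$.

*Far from the frequencies.* By (8), (9), (12), and (14), $|Q(f)|\le0.6$ if $f$ is farther than $\frac12$ from every $f_j$. The same estimates give $s_jQ(f)\ge-0.1$ whenever $|f-f_j|\le\frac12$.

*At distance between $h$ and $\frac12$ from $f_j$.* By (8), (10), (12), and (13),

$$G^{-1}q(f)=e_j-G^{-1}(q(f_j)-q(f))=(1-a(f)/\zeta)e_j+O(\delta a(f)).$$

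So (14) gives $s_jQ(f)<1$.

*Within $h$ of $f_j$.* Suppose that $t_i$ crosses at such an $f$. If it is discarded, then $w_i=0$. Otherwise, $|u(f_jt_i)|\ge\sqrt R/\delta$, so the minimum that defines $\chi$ is attained at $j$. Therefore $U(t_i)=u(f_jt_i)(e_j+O(\delta))$. By (12) and (14), $\lambda_i$ has the sign of $s_j(f-f_j)$. So $s_jQ$ drops strictly at this crossing as we move away from $f_j$.

It follows that $|Q|\le1$ on $\mathcal B$. By (4), every atom of a solution lies within $h$ of some $f_j$ and has sign $s_j$. Moreover,

$$\text{only discarded samples cross between that atom and }f_j.\tag{15}$$

Such an atom has $q(\hat f_l)=q(f_j)$. If $\tilde c$ is the vector of summed coefficients, the identity $\sum_iw_i\hat x_i=\sum_iw_ix_i$ becomes $G\tilde c=G(c_j)_j$. Since $G$ is invertible, $\tilde c_j=c_j$ for all $j$. ∎

### E. Proof of Theorem III.4

First suppose that $\kappa<\infty$. With probability tending to 1, the event $\mathcal E$ holds, the frequencies are nonresonant, and they are at distance more than 1 from the ends of $\mathcal B$.

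**Step 1: The boundary sample.** Fix a side, right or left, and a nonresonant pair $f,f'$. For uniform $t$, let $D$ and $D'$ be the distances from $f$ and $f'$ to the next crossing of $t$ on that side. For $a,a'\in[0,\frac12]$, identity (2) and Lemma A.2 give

$$\mathbb P(D\le a)=\frac a2,\qquad\mathbb E[t1_{D\le a}]=\frac a3,\qquad\mathbb P(D\le a,\,D'\le a')=\frac{aa'}3,\tag{16}$$

each up to $O(m^{-5})$. The last formula also holds when the two distances are measured on different sides.

Put $\Lambda(a,a')=\mathbb P(D>a,\,D'>a')$. Then

$$\mathbb P\big(i^\pm(f)=i^\pm(f')\big)=m\,\mathbb E\,\Lambda(D,D')^{m-1}.$$

The region $\max(D,D')>20(\log m)/m$ contributes $O(m^{-8})$. On the remaining square, $\Lambda(a,a')^{m-1}=(1+o(1))e^{-m(a+a')/2}$. Divide this square into squares of side $m^{-2}$. By (16), each has probability $(1+o(1))m^{-4}/3$. Summing gives

$$\mathbb P\big(i^\pm(f)=i^\pm(f')\big)=(1+o(1))\,\frac m3\Big(\frac2m\Big)^2=\frac{4+o(1)}{3m}.$$

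The same calculation in one variable gives $\mathbb E\,t_{i^\pm(f)}=\frac23+o(1)$.

Let $\pi_i^\pm$ be the probability, given the samples, that $i^\pm(f)=i$ for uniform $f\in\mathcal B$. A uniform pair is resonant with probability $o(1/m)$. Therefore

$$\mathbb E\sum_i\Big(\pi_i^\pm-\frac{2t_i}m\Big)^2=\frac4{3m}-\frac4m\cdot\frac23+\frac4{3m}+o(1/m)=o(1/m).$$

For any two sides $\sigma,\sigma'$, it follows that

$$m\sum_i\pi_i^\sigma\pi_i^{\sigma'}\to\frac43\quad\text{in probability}.\tag{17}$$

On $\mathcal E$, all cells meeting $\mathcal B$ have width at most $CL/m$, so $\max_i\pi_i^\pm\le CL/m$.

**Step 2: Counting collisions.** We use the following case of [16, Thm. 1]. Let $Z=\sum_aY_a$ be a sum of indicators, where each $Y_a$ is independent of the family of indicators outside a neighborhood $N_a\ni a$. Then

$$|\mathbb P(Z=0)-e^{-\mathbb EZ}|\le\sum_a\sum_{a'\in N_a}\mathbb EY_a\,\mathbb EY_{a'}+\sum_a\sum_{a'\in N_a\setminus\{a\}}\mathbb EY_aY_{a'}.$$

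Condition on the samples and signs. Let $Y_{jl}$ indicate (1), for ordered pairs $j\ne l$. Two pairs are neighbors if they share an index. By (17), the conditional mean of $Z$ tends to $4\kappa/3$ in probability.

On $\mathcal E$, the first sum is $O(k^3L^2/m^2)=o(1)$. The same bound holds for the terms of the second sum that share exactly one index, as we see by conditioning on the shared frequency.

It remains to consider $Y_{jl}Y_{lj}$. On $\mathcal E$, this product is nonzero only if two distinct samples each cross within $CL/m$ of both $f_j$ and $f_l$. By (16), this event has unconditional probability $O(L^4/m^2)+o(1/m)$. The sum over pairs therefore tends to zero in probability.

Thus, uniformly in the signs,

$$\mathbb P(\text{no collision})\to e^{-4\kappa/3}.$$

By Section II, this gives the upper bounds in (i) and (ii). For $\kappa=\infty$, apply the same argument to the first $\lfloor\sqrt{\kappa'm}\rfloor$ frequencies and let $\kappa'\to\infty$.

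**Step 3: Sufficiency.** In case (i), Theorem III.3 gives recovery at radius $r=h$. In case (ii), if $k^2L^4/m\to0$, Theorem III.1 applies with $\Delta=1$ and gives recovery at radius $r=CL^2/m$.

For any solution, the quantity

$$\sum_l\hat c_l\lfloor\hat f_lt_i\rfloor-\sum_jc_j\lfloor f_jt_i\rfloor$$

is an affine function of $t_i$. It vanishes at every sample that does not cross within $r$ of any $f_j$. Since $kr\to0$, there are w.h.p. at least two such samples. So it vanishes for every $i$, which means that

$$\sum_j\sigma_{ij}s_jW_{ij}=0.\tag{18}$$

Here the sum is over those $j$ for which $t_i$ crosses within $r$ of $f_j$. The sign $\sigma_{ij}$ records the side of that crossing. The number $W_{ij}\ge0$ is the absolute weight attached to $f_j$ that lies beyond it. Cell recovery holds if all $W_{ij}$ vanish.

In case (ii), by (16), the probability that some sample crosses within $r$ of two frequencies is $O(mk^2r^2)=o(1)$. Otherwise, (18) has at most one term, and that term vanishes.

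In case (i), Step 3 of Appendix D shows that a given sample is discarded and crosses within $h$ of a given $f_j$ with probability at most $C\rho h$. So the probability that some $f_j$ has two such samples is

$$O\big(k(m\rho h)^2\big)=O(k^3L^{12}/m^2)=o(1).$$

Otherwise, (15) shows that $W_{ij}>0$ only if sample $i$ bounds the cell of $f_j$. Two nonzero terms of opposite sign in (18) would then form a collision. If there is no collision, all $W_{ij}$ vanish. This gives the matching lower bound. ∎
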